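# The exceptional set in the weighted sum characterization of approximate proper efficiency with countably many convex criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex lower semicontinuous problems with values in $\ell^\infty$, posed on a closed convex set with nonempty interior in a separable Banach space. A theorem of Hoseinpoor and Ghaznavi asserts that every $\epsilon$-properly efficient solution of such a problem solves a weighted sum problem with positive weights $\gamma_i$ up to the error $\sum_i\gamma_i\epsilon_i$. We show that this fails already on an interval, and we prove a sharp replacement. Suppose that $\epsilon=0$ and the space is finite dimensional, or that $\epsilon\neq0$, the space is reflexive and the feasible set is bounded. Then the assertion holds outside countably many Lipschitz hypersurfaces. Outside these hypersurfaces, a single constant bounds all trade-offs of an $\epsilon$-properly efficient solution, and all but finitely many weights can be prescribed up to a common factor. Every Lipschitz hypersurface consists locally of exceptional points for some problem. In nonreflexive spaces, and in all infinite dimensional spaces when $\epsilon=0$, the exceptional points of a linear problem can fill a ball. Finally, for $\epsilon=0$, we construct a planar problem whose efficient solutions missed by all positive weighted sums have positive area.

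**Keywords:** Multiobjective optimization, Approximate proper efficiency, Weighted sum scalarization, Infinitely many criteria, Lipschitz hypersurface, Nikodym set.

**Mathematics Subject Classification:** Primary 90C29; Secondary 90C25, 46B10, 28A75.

## 1 Introduction

Problems with countably many objective functions arise, for example, when a decision is evaluated under every scenario of a discrete random variable. A weighted sum with positive summable weights is then an expected value under which every scenario is possible. A basic question is which solutions with bounded trade-offs can be obtained from such sums.

For finitely many convex objectives, Geoffrion [6] showed that the properly efficient solutions are exactly the minimizers of positive weighted sums. Li and Wang [10] introduced $\epsilon$-proper efficiency, and the corresponding scalarization results were obtained by Liu [11] and Ghaznavi-ghosoni et al. [7]. Engau [2, 3] observed that the classical characterizations break down for infinitely many criteria, and he allowed the trade-off bound to depend on the criterion being improved.

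Hoseinpoor and Ghaznavi [8] extended Engau's definition to approximate solutions. They proved that a $\delta$-optimal solution of a positive weighted sum, with $\delta=\sum_i\gamma_i\epsilon_i$, is $\epsilon$-properly efficient [8, Theorem 3.2]. They stated the converse for generalized subconvexlike problems, and in particular for convex ones [8, Theorem 3.5 and Corollary 3.6].

This converse is false, as Example 3.1 shows. The reason is that separation in $\ell^\infty$ gives only finitely additive weights. The same difficulty is known in mathematical finance. For a convex cone in $L^\infty$, Rokhlin and Schachermayer [16] characterized the existence of finitely additive and of countably additive separating functionals with a given lower bound, and they showed that the two conditions differ. Their criteria concern one cone, which here corresponds to one candidate solution. They do not tell how many solutions of a given problem are lost. Klemenc and Scagliotti [9] recently proved an almost everywhere result for weighted sums, but it concerns uniqueness of the optimal objective vector for finitely many criteria.

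In this article we determine how large the set of lost solutions can be. We consider convex lower semicontinuous $\ell^\infty$-valued problems on a closed convex set with nonempty interior in a separable Banach space. Theorem 3.4 shows that the lost solutions lie in countably many Lipschitz hypersurfaces in two cases:

- $\epsilon=0$ and the space is finite dimensional;
- $\epsilon\neq0$, the space is reflexive and the feasible set is bounded.

Away from these hypersurfaces, both directions of the characterization in [8] hold with stronger conclusions. We also show that neither the class of exceptional sets nor, for bounded feasible sets, the class of spaces can be improved.

Two ideas are borrowed. Covering a set by Lipschitz hypersurfaces through a cone condition is a classical method, which Zajíček [17] applied to monotone operators. The planar set of Section 5 is a variant of the constructions of Besicovitch, Perron and Nikodym; see [13] and [4, Chapter 7]. What we add is the derivation of a cone condition from the trade-off bounds, and the construction of convex objectives adapted to the planar set.

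The article has six sections. Section 2 contains definitions and tools. The main theorem is proved in Section 3, and its sharpness in Section 4. Section 5 shows that efficiency cannot replace proper efficiency when $\epsilon=0$. Section 6 summarizes the results.

## 2 Basic definitions and technical tools

Let $I=\{1,2,\dots\}$ and $D=\ell^\infty(I)$, and let $D_{\geqq}$ be the cone of nonnegative sequences in $D$. We consider

$$IMOP\qquad \min_{x\in X}\ F(x)=(f_1(x),f_2(x),\dots). \tag{2.1}$$

Unless otherwise stated, the following **standing assumptions** hold.

- $U\neq\{0\}$ is a separable real Banach space.
- $X\subseteq U$ is closed and convex and has nonempty interior.
- $F$ maps $X$ into $D$, and every $f_i$ is convex and lower semicontinuous.

Fix $\epsilon\in D_{\geqq}$. For $x,y\in X$ and $v\in D$, put

$$\Delta_i(x,y)=f_i(y)-f_i(x)+\epsilon_i,\qquad s(v)=\max\Big\{0,\ \sup_{j\in I}v_j\Big\}.$$

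**Definition 2.1.** [8] A point $x\in X$ is *$\epsilon$-efficient* if no $y\in X$ satisfies $\Delta_i(x,y)\leqslant0$ for all $i$, with at least one strict inequality. An $\epsilon$-efficient point $x$ is *$\epsilon$-properly efficient* if there are numbers $M_i>0$ such that, whenever $\Delta_i(x,y)<0$, some $j$ satisfies

$$\Delta_j(x,y)>0\quad\text{and}\quad-\Delta_i(x,y)\leqslant M_i\Delta_j(x,y).$$

We write $P_\epsilon$ for the set of $\epsilon$-properly efficient points. We write $G_\epsilon$ for the set of those at which $M_i$ can be chosen independently of $i$, as in [6, 10].

Let $\Gamma$ be the set of sequences $\gamma$ with $\gamma_i>0$ for all $i$ and $\sum_i\gamma_i=1$. The weighted sum problem is

$$\min_{x\in X}\ \sum_{i\in I}\gamma_if_i(x). \tag{2.2}$$

A point is *$\delta$-optimal* if its value exceeds the infimum by at most $\delta$. For $\delta=\sum_i\gamma_i\epsilon_i$, the point $x$ is $\delta$-optimal exactly when $\sum_i\gamma_i\Delta_i(x,y)\geqslant0$ for all $y\in X$.

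**Definition 2.2.** Let $x\in X$.

(i) We write $x\in W_\epsilon$ if, for some $\gamma\in\Gamma$, the point $x$ is $\delta$-optimal for (2.2) with $\delta=\sum_i\gamma_i\epsilon_i$.

(ii) We write $x\in W^*_\epsilon$ if, for *every* $w\in\Gamma$, there is a finitely supported $\lambda\in D_{\geqq}$ such that

$$\sum_{i\in I}(w_i+\lambda_i)\Delta_i(x,y)\geqslant0,\qquad\forall y\in X. \tag{2.3}$$

Normalizing $w+\lambda$ shows that $W^*_\epsilon\subseteq W_\epsilon$.

**Lemma 2.3.** *A point $x\in X$ belongs to $P_\epsilon$ if and only if there are numbers $M_i>0$ with*

$$-\Delta_i(x,y)\leqslant M_i\,s(\Delta(x,y)),\qquad\forall i\in I,\ y\in X. \tag{2.4}$$

*It belongs to $G_\epsilon$ if and only if (2.4) holds with $M_i$ independent of $i$. Moreover, $W_\epsilon\subseteq P_\epsilon$.*

*Proof.* Necessity is immediate. Assume (2.4) and let $\Delta_i(x,y)<0$. Then $s(\Delta(x,y))>0$, so some $j$ satisfies $\Delta_j(x,y)\geqslant s(\Delta(x,y))/2>0$. Hence $x$ is $\epsilon$-efficient, and Definition 2.1 holds with the constants $2M_i$.

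If $x\in W_\epsilon$ with weights $\gamma$, then $-\gamma_i\Delta_i\leqslant\sum_{j\ne i}\gamma_j\Delta_j\leqslant s(\Delta)$, which gives (2.4). □

The last inclusion is Theorem 3.2 of [8].

We use the finite dimensional theorems of Carathéodory and Helly [15], together with the following standard facts.

- **(T1)** [14] A proper lower semicontinuous convex function on a Banach space is continuous and has a subgradient at every interior point of its domain.
- **(T2)** [5] If finitely many real convex functions on a convex set are nowhere all negative, then some convex combination of them is nonnegative on that set.
- **(T3)** (Helly's lemma [12].) Let $E$ be a normed space, $\xi_1,\xi_2\in E^*$ and $C>0$. If $|a_1+a_2|\leqslant C\|a_1\xi_1+a_2\xi_2\|$ for all real $a_1,a_2$, then some $\ell\in E$ satisfies $\xi_1(\ell)=\xi_2(\ell)=1$ and $\|\ell\|\leqslant C+1$.

**Lemma 2.4.** *For every $x\in\operatorname{int}X$ there are $L>0$ and $p_i\in U^*$ such that*

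$$\|p_i\|\leqslant L,\qquad f_i(y)-f_i(x)\geqslant p_i(y-x),\qquad\forall i\in I,\ y\in X. \tag{2.5}$$

*Proof.* The function $g=\sup_i(f_i-f_i(x))$ is finite, convex and lower semicontinuous on $X$. Extend $g$ and the $f_i$ by $+\infty$ outside $X$. By (T1), $g\leqslant1$ on a ball of some radius $r>0$ around $x$, and each $f_i$ has a subgradient $p_i$ at $x$. For $\|v\|\leqslant r$ we get $p_i(v)\leqslant g(x+v)\leqslant1$. Take $L=1/r$. □

**Definition 2.5.** A *Lipschitz hypersurface* is a set $\{h+\psi(h)e:h\in H\}$, where $H$ is a closed hyperplane, $U=H\oplus\mathbb Re$, and $\psi:H\to\mathbb R$ is Lipschitz. A set is *thin* if it can be covered by countably many Lipschitz hypersurfaces.

Lipschitz hypersurfaces are closed and nowhere dense, so a thin set contains no ball. A thin subset of $\mathbb R^m$ has $\sigma$-finite $(m-1)$-dimensional Hausdorff measure, and hence Lebesgue measure zero. The next lemma is standard (compare [17]); we include its proof.

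**Lemma 2.6.** *Let $A\subseteq U$. Suppose that for each $x\in A$ there are $d\in U$ and $\eta>0$ with*

$$\|y-x-td\|\geqslant\eta t,\qquad\forall y\in A,\ t>0. \tag{2.6}$$

*Then $A$ is thin. In particular, the boundary $\partial X$ is thin.*

*Proof.* Fix a countable dense subset of $U\setminus\{0\}$. To each $x\in A$ assign an element $e$ of this subset and a positive integer $n$ with $\|e-d\|+1/n\leqslant\eta$. It suffices to treat the set $B$ of points with a given pair $(e,n)$.

Applying (2.6) at $x$ and at $y$ gives $\|y-x-te\|\geqslant|t|/n$ for all $x,y\in B$ and $t\in\mathbb R$. Write $U=H\oplus\mathbb Re$ with $H$ closed. For $x=h+ze$ and $y=h'+z'e$ in $B$, the choice $t=z'-z$ gives $|z'-z|\leqslant n\|h'-h\|$. Thus $B$ is the graph of a real Lipschitz function on a subset of $H$, and such a function has a Lipschitz extension to $H$.

For the last assertion, let the open ball with center $x_0$ and radius $\eta$ lie in $X$. For $x\in\partial X$ put $d=x-x_0$. If $y=x+td+v\in X$ with $\|v\|<\eta t$, then

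$$x=\frac{y+t(x_0-v/t)}{1+t}\in\operatorname{int}X,$$

a contradiction. So (2.6) holds for $A=\partial X$. □

## 3 The weighted sum approach for IMOP (2.1)

We first show that exceptional points exist.

**Example 3.1.** Let $X=[-1,1]$ and $f_i(y)=|y-1/i|$. Take $\tau\in[0,1]$, $\epsilon=(\tau,\tau,\dots)$ and $x=-\tau$. Then

$$\Delta_i(x,y)=|y-1/i|-1/i\geqslant-|y|,\qquad\lim_{i\to\infty}\Delta_i(x,y)=|y|.$$

By Lemma 2.3, $x\in G_\epsilon\subseteq P_\epsilon$. On the other hand, the quotients $\Delta_i(x,t)/t$ are bounded by $1$ in absolute value, and each tends to $-1$ as $t\downarrow0$. By dominated convergence, every nonzero summable $\gamma\in D_{\geqq}$ satisfies $\sum_i\gamma_i\Delta_i(x,t)<0$ for small $t>0$. Hence $x\notin W_\epsilon$.

This contradicts Theorem 3.5 and Corollary 3.6 of [8], both for $\epsilon=0$ and for $\epsilon\ne0$. Their proof uses the alternative theorem [8, Theorem 3.4], and the convex map $\Delta(x,\cdot)$ satisfies neither of its two alternatives. Note also that every $f_i$ is differentiable at $x$ when $\tau<1$. Exceptional points therefore cannot be removed by discarding the points of nondifferentiability of the objectives.

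We now work under one of the following hypotheses.

- **(A)** $\epsilon=0$ and $\dim U<\infty$.
- **(B)** $\epsilon\neq0$, $U$ is reflexive and $X$ is bounded.

In (B), one positive component of $\epsilon$ is enough.

For each $x\in\operatorname{int}X$, fix $L$ and $(p_i)$ as in Lemma 2.4. We call $x$ *singular* if there are $\bar x\in X$, $d\in U$ and $k\in I$ such that

$$F(\bar x)=F(x)-\epsilon,\qquad p_i(d)\geqslant0\quad\forall i\in I,\qquad p_k(d)>0. \tag{3.1}$$

The next two lemmas treat the nonsingular points. The first uses a Stiemke type alternative for sequences, which is also the simplest case of the Dalang–Morton–Willinger theorem [1].

**Lemma 3.2.** *Assume (A), with $\dim U=m$. If $x\in\operatorname{int}X$ is not singular, then $x\in G_0\cap W^*_0$, and $\lambda$ in (2.3) can be chosen with at most $m$ nonzero components.*

*Proof.* The first condition in (3.1) holds with $\bar x=x$. Let $V\subseteq U^*$ be the span of the $p_i$, and let $C$ be the cone of their finite nonnegative combinations.

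If $C\neq V$, then $0$ is not an interior point of $C$ relative to $V$. Some nonzero linear functional on $V$ is then nonnegative on $C$. It is represented by a vector $d\in U$, and this vector satisfies (3.1) for some $k$. Since $x$ is not singular, we conclude that $C=V$.

Let $w\in\Gamma$. The vector $-\sum_iw_ip_i$ lies in $V=C$. By Carathéodory's theorem it equals $\sum_i\lambda_ip_i$, where $\lambda\in D_{\geqq}$ has at most $m$ nonzero components. Thus $\sum_i(w_i+\lambda_i)p_i=0$, and (2.5) yields (2.3).

Next, express the vectors of a basis of $V$ and their negatives as elements of $C$. This gives $M>0$ such that every vector of $V$ with norm at most $L$ is a finite sum $\sum_j\mu_jp_j$ with $\mu_j\geqslant0$ and $\sum_j\mu_j\leqslant M$. Applying this to $-p_i$, we obtain

$$-\Delta_i(x,y)\leqslant-p_i(y-x)=\sum_j\mu_jp_j(y-x)\leqslant\sum_j\mu_j\Delta_j(x,y)\leqslant M\,s(\Delta(x,y)).$$

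So $x\in G_0$. □

**Lemma 3.3.** *Assume (B). If $x\in\operatorname{int}X$ is $\epsilon$-efficient and not singular, then $x\in G_\epsilon\cap W^*_\epsilon$. If $\dim U=m<\infty$, then $\lambda$ in (2.3) can be chosen with at most $m+1$ nonzero components.*

*Proof.* Suppose that $F(\bar x)=F(x)-\epsilon$ for some $\bar x\in X$. By (2.5), $p_i(x-\bar x)\geqslant\epsilon_i$ for all $i$. Since $\epsilon\neq0$, the point $x$ would be singular with $d=x-\bar x$. So there is no such $\bar x$. As $x$ is $\epsilon$-efficient, no $y\in X$ satisfies $\Delta_i(x,y)\leqslant0$ for all $i$.

Consequently, the decreasing sets

$$X^{(n)}=\{y\in X:\Delta_j(x,y)\leqslant1/n\ \text{ for }j=1,\dots,n\}$$

have empty intersection. They are closed, convex and bounded, hence weakly compact. One of them is therefore empty. This gives $n$ and a finite set $J\subset I$ with

$$\max_{j\in J}\Delta_j(x,y)>1/n,\qquad\forall y\in X. \tag{3.2}$$

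If $\dim U=m$, Helly's theorem allows us to take $|J|\leqslant m+1$.

Put $R=L\operatorname{diam}X$. By (2.5) and (3.2),

$$-\Delta_i(x,y)\leqslant R\leqslant nR\,s(\Delta(x,y)),$$

so $x\in G_\epsilon$. By (T2), there are numbers $\mu_j\geqslant0$, $j\in J$, with sum $1$, such that $\sum_{j\in J}\mu_j\Delta_j(x,\cdot)\geqslant1/n$ on $X$. For every $w\in\Gamma$ we have $\sum_iw_i\Delta_i(x,\cdot)\geqslant-R$. Hence (2.3) holds with $\lambda=nR\mu$. □

We can now prove the main result. The key step is to test the trade-off bound of one singular point $y$ against the companion $\bar x$ of another singular point $x$.

**Theorem 3.4.** *Let the standing assumptions and either (A) or (B) hold. Then there is a thin set $Z\subset U$ such that, for every $x\in X\setminus Z$, the following statements are equivalent.*

*(a) $x$ is $\epsilon$-properly efficient.*

*(b) $x$ is $\epsilon$-properly efficient with one constant $M$ for all criteria.*

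*(c) For some $\gamma\in\Gamma$, the point $x$ is $\delta$-optimal for (2.2) with $\delta=\sum_i\gamma_i\epsilon_i$.*

*(d) For every $w\in\Gamma$, statement (c) holds with $\gamma=(w+\lambda)/(1+\sum_i\lambda_i)$ for some finitely supported $\lambda\in D_{\geqq}$.*

*If $\dim U=m<\infty$, then $\lambda$ can be chosen with at most $m+1$ nonzero components.*

*Proof.* For positive integers $k$ and $n$, let $A_{k,n}$ be the set of points $x\in\operatorname{int}X$ that satisfy (3.1) with the index $k$ and also satisfy

$$-\Delta_k(x,u)\leqslant n\,s(\Delta(x,u)),\qquad\forall u\in X. \tag{3.3}$$

By Lemma 2.3, these sets cover all singular points of $P_\epsilon$. We claim that each of them is thin.

Fix $x\in A_{k,n}$, with its associated $L$, $(p_i)$, $\bar x$ and $d$. Let $y\in A_{k,n}$ and $t>0$, and put $\rho=\|y-x-td\|$. From (2.5) and (3.1),

$$f_i(y)-f_i(x)\geqslant t\,p_i(d)-L\rho\geqslant-L\rho,\qquad\forall i\in I. \tag{3.4}$$

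Since $F(\bar x)=F(x)-\epsilon$, the tolerance cancels:

$$\Delta(y,\bar x)=F(\bar x)-F(y)+\epsilon=F(x)-F(y). \tag{3.5}$$

Relations (3.4) and (3.5) give

$$s(\Delta(y,\bar x))\leqslant L\rho,\qquad-\Delta_k(y,\bar x)\geqslant t\,p_k(d)-L\rho.$$

Now apply (3.3) at the point $y$ with $u=\bar x$. We obtain $t\,p_k(d)-L\rho\leqslant nL\rho$, that is,

$$\|y-x-td\|\geqslant\frac{p_k(d)}{(n+1)L}\,t.$$

The coefficient of $t$ is positive and does not depend on $y$ or $t$. Lemma 2.6 proves the claim.

The set $Z=\partial X\cup\bigcup_{k,n}A_{k,n}$ is therefore thin. A point of $P_\epsilon\setminus Z$ is interior and not singular. By Lemma 3.2 or Lemma 3.3, it satisfies (b) and (d), with the stated bound on the support of $\lambda$. The implications (b)$\Rightarrow$(a) and (d)$\Rightarrow$(c) are trivial, and (c)$\Rightarrow$(a) is part of Lemma 2.3. □

Outside $Z$, the implication (a)$\Rightarrow$(d) gives more than Theorem 3.5 of [8] asserts, since the ratios of all but finitely many weights are prescribed. The implication (c)$\Rightarrow$(b) strengthens Theorem 3.2 of [8], whose constants $M_i=(1-\gamma_i)/\gamma_i$ tend to infinity. In particular, under (A) or (B), the modified definition of [2, 8] differs from the original one of [6, 10] only on a thin set.

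**Remark 3.5.** If (B) holds and $c=\inf_i\epsilon_i>0$, then plain $\epsilon$-efficiency may be added to the equivalent statements, after enlarging $Z$. Indeed, let $x$ and $y$ be singular and $\epsilon$-efficient, and take $d=x-\bar x$. Then $p_i(d)\geqslant c$ for all $i$. As in (3.4) and (3.5), every component of $\Delta(y,\bar x)$ is at most $L\rho-tc$. The $\epsilon$-efficiency of $y$ forces $\rho\geqslant tc/L$. So the singular $\epsilon$-efficient points form a thin set, and Lemma 3.3 applies to the other interior $\epsilon$-efficient points.

## 4 Sharpness of the characterization

For $r>0$, let $X_r$ be the set of points $x$ such that the closed ball with center $x$ and radius $r$ lies in $X$. The first result shows that arbitrary Lipschitz hypersurfaces are needed in Theorem 3.4.

**Theorem 4.1.** *Let $S\subset U$ be a Lipschitz hypersurface, $\epsilon\in D_{\geqq}$ and $r>0$. There is a Lipschitz map $F:U\to D$ with convex components such that $S\cap X_r\subseteq G_\epsilon\setminus W_\epsilon$.*

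*Proof.* Write $(h,z)$ for $h+ze$, where $\|e\|=1$. Let $S=\{z=\psi(h)\}$, and let $\kappa>0$ be a Lipschitz constant of $\psi$. If $\epsilon\ne0$, put $\tau=r/2$ and $b=\epsilon/\tau$. If $\epsilon=0$, put $\tau=0$ and $b=(1,1,\dots)$. In both cases $\epsilon=\tau b$ with $0\neq b\in D_{\geqq}$.

Choose a dense sequence $(h_i,z_i)$ in the open set $\{z<\psi(h)-\tau\}$. With $K=\|b\|_\infty+1$, define

$$g_i(h,z)=\max\{\kappa\|h-h_i\|,\ z_i-z\},\qquad f_i(h,z)=K\big(g_i(h,z)-g_i(0,0)\big)+b_iz.$$

The $f_i$ are convex, vanish at the origin and have a common Lipschitz constant. So $F$ is a Lipschitz map into $D$. Moreover,

$$z\geqslant\psi(h)-\tau\quad\Longrightarrow\quad z_i-z<\psi(h_i)-\psi(h)\leqslant\kappa\|h-h_i\|. \tag{4.1}$$

Let $x\in S\cap X_r$ and $\bar x=x-\tau e=(\bar h,\bar z)$. By (4.1), $g_i(x)=g_i(\bar x)=\kappa\|\bar h-h_i\|$. Hence $F(x)-\epsilon=F(\bar x)$ and $\Delta(x,y)=F(y)-F(\bar x)$.

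For $y=(h,z)\in X$ put $\sigma=\max\{\kappa\|h-\bar h\|,\ \bar z-z\}\geqslant0$. We have $g_i(y)-g_i(\bar x)\geqslant-\sigma$ and $b_i(z-\bar z)\geqslant-\|b\|_\infty\sigma$. Therefore

$$-\Delta_i(x,y)\leqslant(K+\|b\|_\infty)\sigma.$$

Along indices for which $(h_i,z_i)\to\bar x$, we have $g_i(y)-g_i(\bar x)\to\sigma$. Thus $s(\Delta(x,y))\geqslant K\sigma-\|b\|_\infty\sigma=\sigma$. Lemma 2.3 gives $x\in G_\epsilon$.

Finally, $\bar x-te\in X$ for $0<t\leqslant r/2$. By the strict inequality in (4.1), each quotient $\Delta_i(x,\bar x-te)/t$ tends to $-b_i$ as $t\downarrow0$. These quotients are uniformly bounded. For every $\gamma\in\Gamma$, their weighted sum therefore tends to $-\sum_i\gamma_ib_i<0$. So $x\notin W_\epsilon$. □

Next we show that the restrictions on the space are necessary, even for linear objectives.

**Theorem 4.2.** *Let $\epsilon\in D_{\geqq}$ and $r>0$. Suppose that $U$ is not reflexive, or that $\epsilon=0$ and $\dim U=\infty$. Then there is a bounded linear map $F:U\to D$ such that $X_r\subseteq G_\epsilon\setminus W_\epsilon$.*

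*Proof.* We first choose a separable nonreflexive Banach space $Y$ and a bounded linear map $Q:U\to Y$ with dense range. If $U$ is not reflexive, let $Y=U$ and let $Q$ be the identity. Otherwise $\epsilon=0$ and $\dim U=\infty$. In this case take a biorthogonal sequence $(e_n,e_n^*)$ in $U\times U^*$ with $\|e_n^*\|=1$, and put $Y=c_0$ and $Qu=(e_n^*(u)/n)_n$. The range of $Q$ contains all finitely supported sequences.

Choose $\xi\in Y^{**}\setminus Y$ with $\|\xi\|=1$, and let $\beta=\operatorname{dist}(\xi,Y)>0$. For a unit vector $q\in Y$ and real $a_1,a_2$,

$$\beta|a_2|\leqslant\|a_1q+a_2\xi\|,\qquad|a_1|\leqslant\|a_1q+a_2\xi\|+|a_2|.$$

Hence $|a_1+a_2|\leqslant(1+2/\beta)\|a_1q+a_2\xi\|$. Let $(q_i)$ be dense in the unit sphere of $Y$. By (T3) with $E=Y^*$, there are $\ell_i\in Y^*$ with

$$\ell_i(q_i)=\xi(\ell_i)=1,\qquad\|\ell_i\|\leqslant C:=2+2/\beta.$$

By density, $\sup_i\ell_i(v)\geqslant\|v\|$ for every $v\in Y$.

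Put $K=(\|\epsilon\|_\infty+1)/r$ and $f_i=K\,\ell_i\circ Q$. For all $x,y\in X$,

$$-\Delta_i(x,y)\leqslant CK\|Q(y-x)\|\leqslant C\,s(\Delta(x,y)).$$

So $G_\epsilon=X$.

Now let $x\in X_r$, $\gamma\in\Gamma$ and $\ell=\sum_i\gamma_i\ell_i$. Then $\xi(\ell)=1$, so $\|\ell\|\geqslant1$. Also,

$$\inf_{y\in X}\sum_i\gamma_i\Delta_i(x,y)\leqslant\|\epsilon\|_\infty-Kr\|\ell\circ Q\|.$$

If $Q$ is the identity, the right side is at most $-1$. In the other case $\epsilon=0$, and $\ell\circ Q\neq0$ because $Q$ has dense range. The right side is again negative. Thus $x\notin W_\epsilon$. □

**Corollary 4.3.** *Let $X$ be a bounded closed convex set with nonempty interior in a separable Banach space $U\ne\{0\}$, and let $\epsilon\in D_{\geqq}$. The following statements are equivalent.*

*(i) $P_\epsilon\setminus W_\epsilon$ is thin for every $F:X\to D$ with convex lower semicontinuous components.*

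*(ii) $P_\epsilon\setminus W_\epsilon$ has empty interior for every bounded linear $F:U\to D$.*

*(iii) Either $\dim U<\infty$, or $U$ is reflexive and $\epsilon\neq0$.*

*Proof.* Theorem 3.4 gives (iii)$\Rightarrow$(i), and Baire's theorem gives (i)$\Rightarrow$(ii). Since $X_r$ has interior points for small $r$, Theorem 4.2 gives (ii)$\Rightarrow$(iii). □

**Remark 4.4.** Boundedness cannot be omitted from (B). Let $X=\mathbb R$, $f_i(y)=\max\{1+y/i,-1\}$ and $\epsilon=(1,1,\dots)$. For $|x|<1$ we have $\Delta_i(x,y)\geqslant-2$ and $\lim_i\Delta_i(x,y)=1$, so $x\in G_\epsilon$. As $y\to-\infty$, the sum $\sum_i\gamma_i\Delta_i(x,y)$ tends to $-\sum_i\gamma_i(1+x/i)<0$. Hence $(-1,1)\subseteq G_\epsilon\setminus W_\epsilon$.

**Remark 4.5.** Convexity cannot be weakened to the generalized subconvexlikeness used in [8], because that property depends only on the range of the map. Compose the map $F$ of Example 3.1 with a continuous map of $[-1,1]$ onto itself that vanishes on $[-1/2,1/2]$. The range is unchanged, and the whole interval $[-1/2,1/2]$ lies in $G_0\setminus W_0$.

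## 5 An example with unbounded trade-offs

In this section $\epsilon=0$ and $X=[0,1]^2$. We show that the efficient points outside $W_0$ can occupy almost the whole area of $X$. Thus the trade-off bounds are essential in Theorem 3.4.

Write points of the Euclidean plane as $(h,z)$. A *trapezoid* is a set

$$T=\{(h,z):a\leqslant z\leqslant b,\ l(z)\leqslant h\leqslant r(z)\},$$

where $a<b$ and $l,r$ are affine functions with $l<r$ on $[a,b]$. Its *height* is $b-a$, and its *width* is $\max_{[a,b]}(r-l)$. We write $u_\sigma=(1-\sigma)l+\sigma r$.

A *transversal* of $T$ is an affine function $u:\mathbb R\to\mathbb R$ with $l\leqslant u\leqslant r$ on $[a,b]$. A *row* in $T$ is a finite nonempty family of pairwise disjoint trapezoids contained in $T$, all with the same $z$-interval, such that every transversal of a member is a transversal of $T$.

**Lemma 5.1.** *Let $0<\alpha<1$. There are finite families $\mathcal T_0,\mathcal T_1,\dots$ of trapezoids with the following properties.*

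*(i) $\mathcal T_0$ consists of one square contained in $(0,1)^2$.*

*(ii) $\mathcal T_{n+1}$ is obtained by replacing each member of $\mathcal T_n$ by a row in it.*

*(iii) The largest diameter of a member of $\mathcal T_n$ tends to zero.*

*(iv) The compact set $N=\bigcap_n\bigcup_{T\in\mathcal T_n}T$ has area greater than $\alpha$.*

*Proof.* We use two operations on a trapezoid $T$.

*Shortening.* Let $a\leqslant a'<b'\leqslant b$ and $0<\beta<1/2$. Divide $[\beta,1-\beta]$ into $q$ equal intervals, and shrink each by the factor $1-\beta$ about its midpoint. For each resulting interval $[\sigma,\sigma']$, take the trapezoid between $u_\sigma$ and $u_{\sigma'}$ over $[a',b']$. These trapezoids are disjoint and have width $O(1/q)$. They fill the fraction $(1-2\beta)(1-\beta)$ of $T\cap\{a'\leqslant z\leqslant b'\}$.

A transversal of such a trapezoid differs from $u_\sigma$ by $O(1/q)$ on $[a',b']$. Since the difference is affine, it is also $O(1/q)$ on $[a,b]$, uniformly in $\sigma$. On $[a,b]$, the function $u_\sigma$ stays at least $\beta\min(r-l)>0$ away from $l$ and $r$. So the trapezoids form a row in $T$ when $q$ is large.

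*Splitting.* Let $0<\beta<1/2$. Let $r_1$ and $l_2$ be the affine functions with

$$r_1(a)=u_{1-2\beta}(a),\quad r_1(b)=u_\beta(b),\qquad l_2(a)=u_{1-\beta}(a),\quad l_2(b)=u_{2\beta}(b).$$

The trapezoids over $[a,b]$ between $l$ and $r_1$, and between $l_2$ and $r$, form a row in $T$. As $\beta\downarrow0$, they tend to the two triangles into which a diagonal divides $T$. The left triangle has its apex at the top, and the right one has its apex at the bottom.

Now let $0<\eta<1/2$. Split $T$. Then shorten the left piece by removing the top fraction $\eta$ of its height, and the right piece by removing the bottom fraction $\eta$. In each limiting triangle, the removed tip has the fraction $\eta^2$ of the area. With suitable parameters, these two steps therefore produce trapezoids of height $(1-\eta)(b-a)$ and width less than $\eta$, whose total area is at least $(1-2\eta^2)\operatorname{area}T$.

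Start from a square in $(0,1)^2$, with sides parallel to the axes and area greater than $\alpha$. Repeat the two steps on every trapezoid with $\eta=\eta_k=1/(k+k_0)$ for $k=1,2,\dots$, where $k_0\geqslant2$. Since $\prod_k(1-2\eta_k^2)\to1$ as $k_0\to\infty$, property (iv) holds for large $k_0$.

Since $\prod_k(1-\eta_k)=0$ and $\eta_k\to0$, the heights and widths tend to zero. Every transversal of every trapezoid is a transversal of the initial square, so its slope lies in $[-1,1]$. This applies in particular to the sides, and (iii) follows. □

Fix these families. For $x\in N$, consider the transversals whose graphs pass through $x$, taken for the member of $\mathcal T_n$ that contains $x$. They form a nonempty compact set, and these sets decrease with $n$. Choose $u_x$ in their intersection and put $d(x)=(u_x',1)$, so that $\|d(x)\|\leqslant\sqrt2$.

For a convex Lipschitz function $g$ on $\mathbb R^2$, define

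$$\dot g(x)=\lim_{t\downarrow0}\frac{g(x)-g(x-t\,d(x))}{t},\qquad x\in N.$$

This expression is additive and positively homogeneous in $g$, and $|\dot g|\leqslant\sqrt2\operatorname{Lip}g$.

**Lemma 5.2.** *For every $T\in\bigcup_n\mathcal T_n$ there is a convex Lipschitz function $g_T:\mathbb R^2\to[0,\infty)$ that vanishes on a neighborhood of $T$ and satisfies $\dot g_T\geqslant1$ on $N\setminus T$.*

*Proof.* For the initial square take the zero function. Suppose that $g_T$ has been constructed, and let $S$ belong to the row that replaces $T$. Let $[a,b]$ be the $z$-interval of this row, and let $r$ be the right side of $S$. Every other member of the row lies strictly to the right or strictly to the left of $S$.

Choose $0<\kappa\leqslant1$ such that the members on the right lie in $\{h\geqslant r(z)+2\kappa\}$. Let $N_+$ be the part of $N$ contained in them. Put

$$v(h,z)=h-r(z)-\kappa,\qquad c=b+\kappa/4,\qquad p=12/\kappa.$$

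On the half-plane $z<c$, define

$$\varphi(h,z)=\frac{\max\{v(h,z),0\}^{p+1}}{(c-z)^p}.$$

This function is continuously differentiable. It is convex, since it is the perspective of $t\mapsto\max\{t,0\}^{p+1}$ composed with an affine map. It vanishes near $S$ and near all members on the left.

Let $x=(h,z)\in N_+$. The function $u_x$ is a transversal of the member containing $x$. Hence the affine function $v_x(\zeta)=v(u_x(\zeta),\zeta)$ is at least $\kappa$ on $[a,b]$. Its slope satisfies $|v_x'|\leqslant2$, so $v_x(c)\geqslant\kappa/2$. Using $0<c-z\leqslant2$, we obtain

$$\nabla\varphi(x)\cdot d(x)=\Big(\frac{v(x)}{c-z}\Big)^{p}\Big(v_x'+\frac{p\,v_x(c)}{c-z}\Big)\geqslant\Big(\frac\kappa2\Big)^{p}\Big(-2+\frac{p\kappa}4\Big)=\Big(\frac\kappa2\Big)^{p}.$$

The compact rectangle $[0,1]\times[0,b+\kappa/8]$ is a neighborhood of the row and lies in $\{z<c\}$. Take the supremum of the zero function and of the tangent affine functions of $\varphi$ at all points of this rectangle. This is a nonnegative convex Lipschitz function on $\mathbb R^2$ that agrees with $\varphi$ on the rectangle. Multiplying it by $(2/\kappa)^p$ gives a function $\varphi_+$ with $\dot\varphi_+\geqslant1$ on $N_+$, which vanishes near $S$ and near the members on the left.

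Construct $\varphi_-$ symmetrically for the members on the left, and set

$$g_S=\varphi_++\varphi_-+\big(1+\sqrt2\operatorname{Lip}(\varphi_++\varphi_-)\big)g_T.$$

This function vanishes near $S$. On $(N\cap T)\setminus S$ we have $\dot g_T=0$ and $\dot\varphi_++\dot\varphi_-\geqslant1$. On $N\setminus T$ we have $\dot g_T\geqslant1$, and the choice of the coefficient gives $\dot g_S\geqslant1$. □

**Theorem 5.3.** *Let $X=[0,1]^2$, $\epsilon=0$ and $0<\alpha<1$. There are convex $1$-Lipschitz functions $f_i:X\to[0,\sqrt2]$, $i\in I$, and a compact set $N\subset\operatorname{int}X$ of area greater than $\alpha$, such that every point of $N$ is efficient and $N\cap W_0=\emptyset$.*

*Proof.* Take $N$ from Lemma 5.1. For $T\in\bigcup_n\mathcal T_n$, put

$$B_T=\{y:\operatorname{dist}(y,T)\leqslant\operatorname{diam}T\},\qquad f_T=c_T\big(\operatorname{dist}(\cdot,B_T)+\sqrt2\,g_T\big),$$

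where $c_T>0$ is chosen so that $f_T$ is $1$-Lipschitz. The function $f_T$ is convex and nonnegative, vanishes near $T$, and is positive outside $B_T$. In particular, $f_T\leqslant\sqrt2$ on $X$. We have $\dot f_T=0$ on $N\cap T$, and Lemma 5.2 gives $\dot f_T\geqslant0$ on $N\setminus T$.

Let $f_1(h,z)=z$, and let $f_2,f_3,\dots$ enumerate the functions $f_T$. Fix $x\in N$. For any $y\neq x$, there is a trapezoid $T\ni x$ of the construction with $2\operatorname{diam}T<\|y-x\|$. Then $y\notin B_T$, so $f_T(y)>0=f_T(x)$. Hence $x$ is efficient.

For $\gamma\in\Gamma$, dominated convergence gives

$$\lim_{t\downarrow0}\frac1t\sum_i\gamma_i\big(f_i(x)-f_i(x-t\,d(x))\big)=\sum_i\gamma_i\dot f_i(x)\geqslant\gamma_1>0.$$

Since $x\in\operatorname{int}X$, it does not minimize (2.2). □

By Theorem 3.4, the properly efficient points of $N$ form a thin set. So almost every point of $N$ is efficient but not properly efficient.

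## 6 Conclusions

For countably many convex criteria, the weighted sum characterization of $\epsilon$-proper efficiency does not hold at every point. Under the standing assumptions and either (A) or (B), it holds outside a thin set, with uniform trade-off bounds and with all but finitely many weights prescribed up to a factor. Every Lipschitz hypersurface can occur locally in the exceptional set. For bounded feasible sets, (A) and (B) describe exactly the spaces and tolerances for which the exceptional set is always thin. Table 1 collects the results.

**Table 1:** The weighted sum approach for IMOP (2.1) under the standing assumptions

| Tolerance | Conditions | Result | Reference |
|---|---|---|---|
| $\epsilon=0$ | $\dim U<\infty$ | $P_0,G_0,W_0,W_0^*$ agree outside a thin set | Theorem 3.4 |
| $\epsilon\ne0$ | $U$ reflexive, $X$ bounded | $P_\epsilon,G_\epsilon,W_\epsilon,W_\epsilon^*$ agree outside a thin set | Theorem 3.4 |
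| any $\epsilon$ | $S$ a Lipschitz hypersurface, $r>0$ | $S\cap X_r\subseteq G_\epsilon\setminus W_\epsilon$ for some $F$ | Theorem 4.1 |
| $\epsilon=0$ | $\dim U=\infty$, $r>0$ | $X_r\subseteq G_0\setminus W_0$ for some linear $F$ | Theorem 4.2 |
| any $\epsilon$ | $U$ not reflexive, $r>0$ | $X_r\subseteq G_\epsilon\setminus W_\epsilon$ for some linear $F$ | Theorem 4.2 |
| $\epsilon=0$ | $X=[0,1]^2$ | efficient points outside $W_0$ can have area arbitrarily close to $1$ | Theorem 5.3 |
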